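# The storage cost of one-pass quantile regression when incomplete records arrive last

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighted quantile regression estimates a missingness model first and the regression coefficients second. We ask what it costs to do both in one pass, when the complete records come first and only $B$ bits about them are kept until the incomplete records arrive. The $n$ subjects are independent and identically distributed, with bounded variables of fixed dimension. The linear quantile model and the logistic missingness model are both correct. The conditional density of the response is bounded above and below and has $s\ge0$ bounded derivatives. When at least two nonconstant covariates are always observed, we prove that root-$n$ accuracy, uniformly over such populations with nondegenerate designs, is attainable if and only if $B$ is at least of order

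$$n^{1/(2s+2)}(\log n)^{(2s+1)/(2s+2)}.$$

For $s=0$ this is $\sqrt{n\log n}$, whereas $O(\log n)$ bits suffice if the complete records can be revisited. The order does not grow with the number of covariates, and the logarithmic factor is necessary. The upper bound concerns the size of the summary and places no limit on computation.

**Keywords** Communication lower bound · Missing covariates · Renewable estimation · Weighted quantile regression

## 1 Introduction

Complete and incomplete records in a biomedical study need not reach the analyst together. A record may be declared incomplete only after follow-up has failed, or non-respondents may be held in a separate registry. If the complete records cannot be retained, they must be summarized before their weights are known.

We study this problem for linear quantile regression (QR) [1]. Let $R_i$ indicate that subject $i$ is complete, and let $\pi(z_i,\gamma)$ model the probability of this event given the always observed variables $z_i$. The inverse probability weighted (IPW) estimator [2] is

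$$\hat\beta=\arg\min_\beta\sum_{i=1}^n\frac{R_i}{\pi(z_i,\hat\gamma)}\,\rho_\tau(y_i-x_i^T\beta),\tag{1}$$

where $\rho_\tau$ is the check loss. Fan et al. [3] give two distributed algorithms for (1). Their IPW-renewable method builds on [4] and carries $O(p^2)$ numbers between data blocks, where $p$ is the dimension of $x_i$. It runs through the blocks once for $\gamma$ and again for $\beta$. They call this two-stage structure intrinsic, but give no lower bound.

For identically distributed sites and smooth estimating equations, Hu et al. [5] show that the two stages can be merged. Limited-memory QR methods [6, 7] treat fully observed data, and the method of [8] handles heterogeneous sites through repeated rounds. The closest lower bounds that we know concern sketches of arbitrary data. Answering all univariate quantile queries to accuracy $\epsilon$ takes space of order at least $1/\epsilon$; see [9]. Approximating a $p$-dimensional $\ell_1$ objective takes $\epsilon^{-2(p-1)/(p+2)}$ bits, up to logarithms [10]. These results do not determine the cost of estimating one parameter in a correctly specified model.

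We determine that cost for bounded data satisfying Assumption 1 below. Let $s$ be the number of bounded derivatives of the response density, and put

$$B_n=n^{1/(2s+2)}(\log n)^{(2s+1)/(2s+2)}.$$

Theorem 1 gives, for $B$ above a polylogarithmic level, a one-pass procedure with error of order

$$n^{-1/2}\{1+(B_n/B)^{1/2}\}+B^{-(s+1)}.$$

Theorem 2 proves the same expression as a lower bound, with the exponent on $B_n/B$ replaced by any $\kappa<1/2$, provided that two nonconstant covariates are always observed. Thus $B_n$ is the exact order of storage needed for root-$n$ accuracy.

The term $B^{-(s+1)}$ comes from the classical index argument [11]. The main work is to show that more covariates do not raise the power of $n$, and that the logarithm cannot be removed. Both facts have the same source. Against polynomially many candidate weights, the complete records can check the quantile model to precision $\sqrt{\log n/n}$, and in the worst case no better.

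Section 2 states the problem. Sections 3 and 4 give the algorithm and the lower bound. Section 5 compares communication costs, and Sect. 6 concludes.

## 2 The one-pass problem

Let $(y_i,x_i,R_i)$, $i=1,\dots,n$, be independent copies of $(y,x,R)$. Write $x=(x^f,x^m)\in\mathbb R^p$. The part $x^f\in\mathbb R^d$, $d<p$, includes the intercept and is always observed, while $x^m$ is observed only if $R=1$. Put $z=(y,x^f)$ and $w_\gamma(z)=1+e^{-z^T\gamma}$. Let $G$ be the law of $(y,x)$ given $R=1$.

Fix $\tau\in(0,1)$, an integer $s\ge0$ and a constant $K\ge2$. Let $\mathcal F$ be the set of densities $f$ on $[-1,1]$ with $1/K\le f\le K$ whose weak derivatives of orders $1,\dots,s$ are bounded by $K$.

**Assumption 1.**

- (a) $x\in\{1\}\times[-1,1]^{p-1}$ and $E_G\,xx^T\succeq I/K$.
- (b) Under $G$, the conditional density of $y$ given $x$ belongs to $\mathcal F$.
- (c) $P(R=1\mid y,x)=1/w_{\gamma_0}(z)$ for some $\gamma_0\in[-K,K]^{d+1}$.
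- (d) In the full population, the $\tau$th conditional quantile of $y$ given $x$ is $x^T\beta_0$.

By Bayes' rule, the complete and incomplete parts of the population are $G$ and $e^{-z^T\gamma_0}G$, up to a common normalizing constant. The pair $(G,\gamma_0)$ therefore determines the population, and (d) is equivalent to

$$E_G\big[w_{\gamma_0}(z)(1\{y<x^T\beta_0\}-\tau)\mid x\big]=0.\tag{2}$$

Since $|x^T\beta_0|\le1$ almost surely, (a) gives $\|\beta_0\|^2\le K$.

A *one-pass procedure* has an encoder and a decoder. The encoder sees the indicators $R_i$ and all complete records. It produces a summary $S$ with at most $2^B$ possible values. The decoder sees $S$ and all incomplete records, and returns $\hat\beta$. Both know $n$ and the model constants, and they may share random bits.

Fix $\alpha\in(0,1/2)$. The minimax error $e_n(B)$ is the infimum of all $t$ for which some one-pass procedure satisfies

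$$P(\|\hat\beta-\beta_0\|>t)\le\alpha$$

in every population obeying Assumption 1.

Positive constants $c,C$ may depend on $(p,\tau,s,K,\alpha)$ and may change from line to line. Throughout, $n$ is sufficiently large in terms of the fixed constants.

## 3 The IPW-anchor algorithm

The encoder stores conditional response densities at a few covariate values, which we call anchors. These densities cannot be estimated, because nothing is assumed about their smoothness in $x$. We instead take them from a surrogate law that nearly satisfies (2) at the unknown true parameter.

In this section, "with high probability" means with probability at least $1-\alpha/10$, for a suitable choice of constants. Fewer than ten such events are used.

### 3.1 Computation for the weights

We use a calibration equation as in [12], compressed by polynomial moments as in [13]. Assumption 1(c) gives

$$E[Rze^{-z^T\gamma_0}]=E[(1-R)z].\tag{3}$$

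As a function of $\gamma\in[-K,K]^{d+1}$, the left side has Jacobian at most $-cI$, by (a) and (b).

The encoder stores $n^{-1}\sum_iR_iz_i^\nu$, to accuracy $1/n$, for all monomials $z^\nu$ of degree at most $C\log n$. There are $d$ nonconstant coordinates, so this takes $O((\log n)^{d+1})$ bits.

The decoder inserts these moments into the exponential series in (3). The coefficients are absolutely summable, uniformly in $\gamma$, and each moment has expected error $O(n^{-1/2})$. Hence the left side is estimated with expected uniform error $O(n^{-1/2})$. Let $\hat\gamma\in[-K,K]^{d+1}$ minimize the distance between this estimate and $n^{-1}\sum_i(1-R_i)z_i$. With high probability,

$$\|\hat\gamma-\gamma_0\|\le Cn^{-1/2}.\tag{4}$$

### 3.2 Construction of the surrogate law

Let $[t]$ be the projection of $t$ onto $[-1,1]$, and define

$$\psi_{\gamma,\beta}(y,x)=w_\gamma(z)(1\{y<x^T\beta\}-\tau)+x^T\beta-[x^T\beta],$$

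$$\mu_{\gamma,\beta}(x,f)=\int\psi_{\gamma,\beta}(y,x)f(y)\,dy.$$

The added term vanishes almost surely at $\beta_0$. For $f\in\mathcal F$, the function $\mu$ increases in $x^T\beta$ with slope between $c$ and $C$. It is Lipschitz in $(\gamma,\beta)$, and also in $x$ when $\beta$ is bounded. Integration by parts gives

$$|\mu_{\gamma,\beta}(x,f_1)-\mu_{\gamma,\beta}(x,f_2)|\le C\|F_1-F_2\|_\infty,\tag{5}$$

where $F_1,F_2$ are the distribution functions.

Round the covariates to multiples of $1/n$. Let $\mathcal X$ be the resulting finite grid and $\tilde G$ the law of a rounded complete record. Let $\mathcal Q$ consist of the laws $Q$ on $[-1,1]\times\mathcal X$ with conditional densities $f^Q_x\in\mathcal F$ and $E_Qxx^T\succeq I/(2K)$. As a set of joint densities, $\mathcal Q$ is convex and weakly compact in $L^2$, and it contains $\tilde G$. Put

$$D_{\gamma,\beta}(Q)=E_Q\,\mu_{\gamma,\beta}(x,f_x^Q)^2.$$

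Then (2) gives $D_{\gamma_0,\beta_0}(\tilde G)\le C/n^2$.

Split the complete records into two halves. With high probability each has at least $cn$ records. Let $\hat E$ denote the average over the first half, and set

$$\mathcal C=\Big\{Q\in\mathcal Q:\ \sup_{\gamma,\ \|\beta\|^2\le K}\|E_Q\,x\psi_{\gamma,\beta}-\hat E\,x\psi_{\gamma,\beta}\|\le Cn^{-1/2}\Big\}.$$

This set is closed and convex. The functions $x\psi_{\gamma,\beta}$ are bounded and have polynomial uniform covering numbers, since they are built from halfspace indicators and Lipschitz parametric families. For such a class the expected uniform error of the empirical mean is $O(n^{-1/2})$ [14, Theorem 2.14.1]. Hence $\tilde G\in\mathcal C$ with high probability.

The next lemma is applied to the second half. Its proof combines the averaging of sequential predictions [15] with the device of choosing each prediction to defeat a mixture of tests [16].

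**Lemma 1** *Fix $N$ pairs $(\gamma_j,\beta_j)$ in a bounded set, and write $\psi_j,D_j$ for the corresponding functions. From $n'$ independent draws from any $\tilde G\in\mathcal C$, one can construct $\bar Q\in\mathcal C$ such that*

$$E\,D_j(\bar Q)\le4D_j(\tilde G)+C\frac{\log N}{n'}\qquad\text{for every }j.$$

**Proof** Let $C_0$ bound all $|\psi_j|$. Then

$$D_j(Q)=\max_{g:\mathcal X\to[-C_0,C_0]}E_Q[2g\psi_j-g^2],$$

so $D_j$ is convex. Start with weights $a_{1,j}=1$. At step $t$, choose a saddle point $(Q_t,(g_{t,j})_j)$ of

$$\sum_ja_{t,j}E_Q[2g_j\psi_j-g_j^2],$$

minimizing over $Q\in\mathcal C$ and maximizing over the $g_j$. It exists by the minimax theorem [17]: both sets are compact and convex, and the payoff is separately continuous, linear in $Q$ and concave in $(g_j)$.

After reading $(y_t,x_t)$, put

$$Z_{t,j}=2g_{t,j}(x_t)\psi_j(y_t,x_t)-\tfrac12g_{t,j}(x_t)^2-\tfrac12D_j(Q_t),\qquad a_{t+1,j}=a_{t,j}e^{-\theta Z_{t,j}}.$$

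Let $E_t$ denote expectation given the past, and let $V_{t,j}=E_{\tilde G}\,g_{t,j}^2+D_j(Q_t)$. Since $\tilde G\in\mathcal C$, the payoff at $(\tilde G,(g_{t,j})_j)$ is at least the saddle value $\sum_ja_{t,j}D_j(Q_t)$. Therefore

$$\sum_ja_{t,j}E_tZ_{t,j}\ge\tfrac12\sum_ja_{t,j}V_{t,j}.$$

Also $|Z_{t,j}|\le C$ and $E_tZ_{t,j}^2\le CV_{t,j}$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ now shows that $\sum_ja_{t,j}$ is a supermartingale when $\theta$ is a small constant. Thus $Ea_{n'+1,j}\le N$, and Jensen's inequality gives

$$-\theta\sum_tEZ_{t,j}\le\log N.$$

Finally, $2g\mu-g^2/2\le2\mu^2$ implies $E_tZ_{t,j}\le2D_j(\tilde G)-D_j(Q_t)/2$. Sum over $t$, take $\bar Q=n'^{-1}\sum_tQ_t$ and use convexity. $\square$

Apply Lemma 1 to a $1/n$-net of $[-K,K]^{d+1}\times\{\|\beta\|^2\le K\}$, so that $\log N=O(\log n)$. Markov's inequality at the net point nearest the truth gives $D_{\gamma_0,\beta_0}(\bar Q)\le C\log n/n$ with high probability.

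Put $\Psi(\beta)=E_{\bar Q}\,x\psi_{\hat\gamma,\beta}$. By (4), and because $\bar Q$ and $\tilde G$ both lie in $\mathcal C$, for all $\beta$ we have

$$\begin{gathered}\|\Psi(\beta_0)\|\le Cn^{-1/2},\qquad(\beta-\beta_0)^T\{\Psi(\beta)-\Psi(\beta_0)\}\ge c\|\beta-\beta_0\|^2,\\ D_{\hat\gamma,\beta}(\bar Q)\le C\Big(\frac{\log n}{n}+\|\beta-\beta_0\|^2\Big).\end{gathered}\tag{6}$$

### 3.3 Computation for the QR parameter

For each integer $M\ge1$, there is a subset of $\mathcal F$ with at most $e^{CM}$ elements whose distribution functions approximate those of all members of $\mathcal F$ uniformly within $CM^{-(s+1)}$. This is the entropy bound for functions with $s+1$ bounded derivatives [18]. Let $f^{(j)}$ be the approximation of $f$ obtained with $2^jM$ in place of $M$.

We remove the approximation bias by the randomization of [19]. Draw $j\ge1$ with probability $p_j\propto2^{-3j/2}$, store $j,f^{(0)},f^{(j-1)},f^{(j)}$, and set

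$$\hat f=f^{(0)}+(f^{(j)}-f^{(j-1)})/p_j.$$

The expected code length is at most $CM\sum_j2^jp_j=O(M)$. By (5), $\mu_{\gamma,\beta}(x,\hat f)$ is unbiased for $\mu_{\gamma,\beta}(x,f)$. Its variance is at most $CM^{-2(s+1)}\sum_j4^{-j}/p_j=O(M^{-2(s+1)})$.

**Algorithm 1** IPW-anchor

*Encoder*

1. Store the moments of Sect. 3.1 and construct $\bar Q$.
2. Draw $J_0+J$ independent anchors from the covariate marginal of $\bar Q$.
3. Store each anchor with an independently randomized code of its conditional density. If the total exceeds the budget, store a default summary.

*Decoder*

4. Compute $\hat\gamma$.
5. Let $\beta_1$ solve $\sum x\,\mu_{\hat\gamma,\beta}(x,f_x^{(0)})=0$, where the sum is over the first $J_0$ anchors.
6. Label the remaining anchors $x_1,\dots,x_J$ and update
$$\beta_{t+1}=\beta_t-\frac{A}{t+t_0}\,x_t\,\mu_{\hat\gamma,\beta_t}(x_t,\hat f_t).$$
7. Return $\beta_{J+1}$.

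Here $J_0$, $A$ and $t_0$ are constants chosen below.

### 3.4 Statistical property of IPW-anchor

**Theorem 1** *Under Assumption 1, for any $1\le d<p$ and $B\ge C(\log n)^{d+1}$,*

$$e_n(B)\le C\Big[n^{-1/2}\{1+(B_n/B)^{1/2}\}+B^{-(s+1)}\Big].$$

**Proof** Condition on data for which (6) holds, and put $v^2=\log n/n+M^{-2(s+1)}$.

For a large constant $J_0$, the average of $xx^T$ over the first $J_0$ anchors is at least $I/(4K)$ with high probability. The map in Step 5 is then strongly monotone and has a unique zero. By (5), (6) and Markov's inequality, its norm at $\beta_0$ is at most $Cv$ with high probability. Hence $\|\beta_1-\beta_0\|\le Cv$. Condition on these anchors as well.

The direction in Step 6 has conditional mean $\Psi(\beta_t)$ and conditional second moment at most $C(v^2+\|\beta_t-\beta_0\|^2)$. Let $u_t=E\|\beta_t-\beta_0\|^2$. Taking $A$ and then $t_0$ large, we obtain from (6)

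$$u_{t+1}\le\Big(1-\frac2{t+t_0}\Big)u_t+\frac C{n(t+t_0)}+\frac{Cv^2}{(t+t_0)^2}.$$

Induction gives $u_{J+1}\le C(1/n+v^2/J)$.

Put $h_n=(\log n/n)^{1/(2s+2)}$, $J=\lceil Bh_n\rceil$ and $M=\lfloor cB/J\rfloor$. The expected summary length is

$$O\{(J+J_0)(M+\log n)+(\log n)^{d+1}\}.$$

For small $c$, the summary therefore fits the budget with high probability.

If $Bh_n\le1$, then $v^2\le CB^{-2(s+1)}$. Otherwise $v^2/J\le C\log n/(nBh_n)=CB_n/(nB)$. Markov's inequality completes the proof. $\square$

## 4 The lower bound

In this section $d\ge3$ and $K\ge K_0(\tau,s)$, a sufficiently large constant. Let $u_1,u_2$ be two always observed covariates and $\xi$ a covariate subject to missingness. All other nonconstant covariates are independent random signs with zero coefficients in both models.

### 4.1 A family of correctly specified populations

We first need a density whose weighted quantile moves linearly with the logistic intercept.

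**Lemma 2** *There are a smooth density $f\ge1/4$ on $[-1,1]$, an interval $\mathcal I=[b-\delta_0,b+\delta_0]\subset(-1,1)$, a number $\lambda>0$ and a smooth function $\omega$, all depending only on $\tau$, with the following properties. The function $\omega$ vanishes on $\mathcal I$ and has integral zero. With $w^q(y)=1+e^{y+\lambda(q-b)}$, for all $q,q'\in\mathcal I$,*

$$\int w^q(1\{y<q\}-\tau)f\,dy=0,\qquad\int w^q(1\{y<q'\}-\tau)\omega\,dy=1.\tag{7}$$

**Proof** Let $b$ be the $\tau$th quantile of the density proportional to $1+e^y$ on $[-1,1]$. That density is increasing, so $U_0=(b+1)/2-\tau>0$. Set $\lambda=(1+e^b)/(2U_0)$ and solve

$$U'(q)=\lambda U(q)/w^q(q),\qquad U(b)=U_0.$$

Then $U'(b)=1/2$. Take $f=U'$ on $\mathcal I$, and use a smooth cutoff to join it to the constant $1/2$ outside $[b-2\delta_0,b+2\delta_0]$.

The functions $1$, $1\{y<b\}-\tau$ and $e^y(1\{y<b\}-\tau)$ are linearly independent away from a small neighborhood of $b$. A smooth correction of size $O(\delta_0)$, supported away from $b$, therefore makes the integrals of $f$ against them equal to those of the uniform density, namely $1,U_0,-U_0$. For small $\delta_0$ we have $f\ge1/4$. In the same way choose $\omega$ with integrals $0,1,0$. This gives the second identity in (7).

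Let $H(q)$ be the first integral in (7). On $\mathcal I$ we have $U(q)=\int(1\{y<q\}-\tau)f$, and hence

$$H'(q)=w^q(q)f(q)+\lambda\{H(q)-U(q)\}=\lambda H(q).$$

Since $H(b)=0$, the function $H$ vanishes on $\mathcal I$. $\square$

For $L\ge2$, define $G$ through $L+1$ strata.

- Stratum $0$ has probability $1/2$, covariates $(u_1,u_2,\xi)=(0,1,0)$ and response density $f$.
- Stratum $l\in\{1,\dots,L\}$ has probability $1/(2L)$ and $(u_1,u_2)=(l/L,0)$. Here $\xi$ is a random sign and the response density is $f+\xi g_l$, with $g_l$ specified below.

The second moment matrix of $x$ is bounded below uniformly in $L$.

Let $\delta>0$ be a small constant, and let $q_l=b+b_1+b_2l/L$ for $1\le l\le L$, where $0\le b_1,b_2\le\delta$. Define $q_0$ by

$$e^{\lambda(q_0-b)}+\frac1L\sum_{l=1}^Le^{\lambda(q_l-b)}=2.$$

For small $\delta$, all $q_l$ lie in $\mathcal I$. In stratum $l\ge0$, let the log odds of being incomplete be $y+\lambda(q_l-b)$. This is a logistic model in $(y,1,u_1,u_2)$ with coefficients in $[-1,1]$.

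The perturbation $\xi g_l$ averages out over $\xi$, which has two consequences. The overall odds of being incomplete always equal $\int e^yf$, so the law of the encoder's data does not depend on $(q_l)$. Also, the law of the incomplete records does not depend on $(g_l)$.

To define $g_l$, take an integer $m\ge1$ and $h>0$ with $mh\le\delta$. Put $y_t=b+ht$ for $1\le t\le2m$. Let $\chi$ be smooth, supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$. Set

$$\chi_t(y)=(1-e^{y_t-y})\chi\Big(\frac{y-y_t}h\Big),\qquad\phi_t=\frac{\chi_t''+\chi_t'}{w^{y_t}(y_t)}.$$

Then $|\phi_t^{(r)}|\le Ch^{-1-r}$ for $r\le s$. For any constant $A$, a primitive of $(1+Ae^y)(\chi_t''+\chi_t')$ is $\chi_t+(1+Ae^y)\chi_t'$. This primitive is zero outside the support of $\chi_t$, and equals $1+Ae^{y_t}$ within $h/4$ of $y_t$.

For $|\sigma_{l,t}|\le2$ and $|\zeta_l|\le1$, let

$$g_l=a\sum_{t=1}^{2m}\sigma_{l,t}\phi_t-a\zeta_l\omega,\qquad0<a\le c_0h^{s+1}.\tag{8}$$

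For small $c_0$, the densities $f\pm g_l$ satisfy the bounds defining $\mathcal F$ with a fixed margin. If $q_l=y_t$ and $|q-q_l|\le h/4$, then (7) and the primitive above give

$$\int w^{q_l}(1\{y<q\}-\tau)(f+\xi g_l)\,dy=\int_{q_l}^qw^{q_l}f\,dy+\xi a(\sigma_{l,t}-\zeta_l).\tag{9}$$

**Proposition 1** *For $d\ge3$, $K\ge K_0$ and $B\ge1$,*

$$e_n(B)\ge c\{n^{-1/2}+B^{-(s+1)}\}.$$

*If the encoder also sees the first $k\ge1$ incomplete records, the minimax error is still at least $c(\sqrt k\,B)^{-(s+1)}$.*

**Proof** Take $L=2$, $g_1=g_2$ and $q_1=q_2=y_i$ with $1\le i\le m$, and drop the subscript $l$. In strata 1 and 2 the quantile depends only on the sign $\xi$. The coefficient of $u_2$ fits stratum 0, so the linear model holds exactly. By (9), the coefficient of $\xi$ has the sign of $\zeta-\sigma_i$ and magnitude at least $ca|\zeta-\sigma_i|$.

First take $m=1$, $h=\delta$, $\sigma=0$, $\zeta=\pm1$ and $a=cn^{-1/2}$. The two sample laws are within total variation $Ca\sqrt n$, which is as small as we wish. This gives the term $n^{-1/2}$.

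Next take $\zeta=0$, $h=\delta/m$ and $a=c_0h^{s+1}$. Let the $\sigma_t$ be independent random signs and let $i$ be uniform. Condition on the indicators and the shared randomness. The summary is independent of $i$, the incomplete records are independent of $\sigma$, and $\sum_{t\le m}I(\sigma_t;S)\le B$. By Pinsker's inequality, even a decoder that knows $i$ recovers $\sigma_i$ with probability at most $1/2+\sqrt{B/m}$. Taking $m=\lceil CB\rceil$ gives the term $B^{-(s+1)}$.

With $k$ early records, take $mh=c/\sqrt k$ instead. Replacing those records by draws from the population with $i=1$ changes the experiment by at most $C\sqrt k\,mh$ in total variation. The preceding argument then applies. $\square$

### 4.2 An information bound for a hidden line

To gain the logarithm, we use $L\asymp\log n$ different rows of the table $(\sigma_{l,t})$. The missingness parameter selects one entry in each row, along a line. The coefficient of $\xi$ will be a small shift shared by these entries.

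Let $2\le L\le m$ and $m'=\lfloor m/L\rfloor$. The *cells* are the elements of $\{1,\dots,L\}\times\mathbb Z_m$. For $1\le i\le m$ and $0\le j<m'$, the *line* $\ell=(i,j)$ consists of the cells $v_l=(l,\,i+lj\bmod m)$. Every cell lies on $m'$ lines. Two lines share at most one cell, because $|(l-l')(j-j')|<m$.

Let $(\zeta_l,O_l)$, $1\le l\le L$, be independent pairs with $|\zeta_l|\le1$. Suppose that the conditional density $\pi_l$ of $\zeta_l$ given $O_l$ satisfies, on $\mathbb R$,

$$\pi_l\le\Gamma_l,\qquad\big(\sqrt{\pi_l(u)}-\sqrt{\pi_l(u')}\big)^2\le\Gamma_l(u-u')^2.\tag{10}$$

Here $\Gamma_l\ge1$ is a function of $O_l$ with $E\Gamma_l^r\le C_r$ for every $r$.

For each line $\ell$ and sign $\varepsilon$, fix shifts with $|\eta_l^\varepsilon(\ell)|\le\eta\le1$. Put $\sigma_{v_l}=\zeta_l+\eta_l^\varepsilon(\ell)$ on the line, and make all other entries independent and uniform on $[-2,2]$. Generate $S$ from $(\sigma,O)$ by a fixed randomized rule with at most $2^B$ values. Let $P_{\ell,\varepsilon}$ be the law of $S$.

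**Lemma 3** *If $B\le Lm$ and $0<\kappa<1/2$, then for a uniformly random line,*

$$E_\ell\,\mathrm{TV}(P_{\ell,+},P_{\ell,-})\le C_\kappa\,\eta\sqrt L\Big(\frac B{Lm}\Big)^\kappa+C^Lm^{-1/16}.$$

*The constants depend only on the $C_r$ and, for $C_\kappa$, on $\kappa$.*

The proof reveals random entries to remove dependence, as in the pinning lemmas of [20, 21]. To make the error polynomially small, it uses the observation of Katz and Trevisan [22] that a random set contains many members of a large disjoint family. The resulting product structure is then used as in distributed estimation bounds [23, 24].

**Proof** Work under a reference law in which $\ell$, $O$ and all entries are independent, and every entry is uniform on $[-2,2]$. Generate $S$ by the same rule. Let $W$ be an independent random set containing each cell with probability $1/2$, and put $Y=(S,O,W,\sigma_W)$.

Write $r_v$ and $r_\ell$ for the conditional laws of $\sigma_v$ and $(\sigma_{v_l})_l$ given $Y$. Write $\varrho$ for any quantity bounded by $C^Lm^{-1/8}$. Information is measured in nats.

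*Step 1: the entries on the line are nearly independent given $Y$.* For a fixed set $T$ of cells, let

$$I_v(T)=I(\sigma_v;S,O,\sigma_{T\setminus v}).$$

This is increasing in $T$. Since the entries are independent, $I_v(T)\le B$ and

$$\sum_{v\notin T}I_v(T)\le B.\tag{11}$$

The event $v\notin W$ is independent of $W\setminus v$, so $EI_{v_l}(W)\le2B/m\le2L$.

For $T$ disjoint from $\ell$, the chain rule bounds the expected divergence $\mathrm{KL}(r_\ell\,\|\bigotimes_lr_{v_l})$, given $W=T$ and $\ell$, by

$$\sum_l\{I_{v_l}(T\cup\ell)-I_{v_l}(T)\}.$$

Each summand is nonnegative for every $T$. Given $v_l=v$, the law of $(W\cup\ell)\setminus v$ has density

$$H_v=\frac1{m'}\sum_{\ell'\ni v}2^{L-1}1\{\ell'\setminus v\subset W\}$$

with respect to the law of $W\setminus v$. The terms are independent and have mean one, so $E(H_v-1)^4\le3\cdot2^{4L}/m'^2$. By Hölder's inequality,

$$E\{I_{v_l}(W\cup\ell)-I_{v_l}(W)\}=E\{(H_{v_l}-1)I_{v_l}(W)\}\le\frac{C2^L}{\sqrt{m'}}\,(Lm)^{1/4}(2L)^{3/4}.$$

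Pinsker's inequality now gives

$$E\Big[1\{W\cap\ell=\emptyset\}\,\Big\|r_\ell-\bigotimes_lr_{v_l}\Big\|_1^2\Big]\le C^Lm^{-1/4}.\tag{12}$$

Let $0\le\varpi_l\le4\Gamma_l$ be any functions determined by $(O,\ell)$. Put

$$\Lambda_l=2\cdot1\{v_l\notin W\}\varpi_l(\sigma_{v_l}),\qquad\bar\Lambda_l=E(\Lambda_l\mid Y,\ell).$$

By (12), the Cauchy–Schwarz inequality and the independence of the $\Gamma_l$, for every $k$,

$$E\Big[\Gamma_k^3\,\Big|E\Big(\prod_l\Lambda_l\,\Big|\,Y,\ell\Big)-\prod_l\bar\Lambda_l\Big|\Big]\le\varrho.\tag{13}$$

*Step 2: reduction to single rows.* Let $\varpi_l^\pm(u)=4\pi_l(u-\eta_l^\pm(\ell))$. Relative to the reference law, $\prod_l\Lambda_l^\varepsilon$ is the density of the experiment with sign $\varepsilon$, augmented by a random set $W$ that avoids $\ell$. Revealing all of $Y$ can only increase total variation. By (13), it therefore suffices to bound $E|\prod_l\bar\Lambda_l^+-\prod_l\bar\Lambda_l^-|$.

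For $t\in[0,1]$, let a superscript $t$ denote the mixture with weight $t$ on $+$ and $1-t$ on $-$. Put $\Pi(t_1,\dots,t_L)=\prod_l\bar\Lambda_l^{t_l}$. This is affine in each coordinate, and (13) gives $|E\Pi-1|\le\varrho$ on the whole cube. Consequently $|E\,\partial_k\partial_l\Pi|\le4\varrho$ for $k\ne l$.

Let $\Pi_t=\Pi(t,\dots,t)$, and use the convention $0/0=0$. Expanding the square gives, for $0<t<1$,

$$E\frac{(\Pi_t')^2}{\Pi_t}\le\varrho+\frac1{\min(t,1-t)}\sum_kE\Big[\Delta_k\prod_{l\ne k}\bar\Lambda_l^t\Big],\qquad\Delta_k=\frac{(\bar\Lambda_k^+-\bar\Lambda_k^-)^2}{\bar\Lambda_k^++\bar\Lambda_k^-}.\tag{14}$$

*Step 3: the contribution of one row.* If $v_k\notin W$, let $d_k$ be the $L^1$ distance from $r_{v_k}$ to the uniform law. Otherwise put $d_k=0$, and note that $\Delta_k=0$.

Suppose that $v_k\notin W$. By (10),

$$\big(\sqrt{\varpi_k^+}-\sqrt{\varpi_k^-}\big)^2\le16\Gamma_k\eta^2,\qquad|\varpi_k^+-\varpi_k^-|\le16\Gamma_k\eta.$$

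Both $\varpi_k^\pm$ have mean one under the uniform law. If $\Gamma_kd_k\le1/8$, then $\bar\Lambda_k^\pm\ge1$ and $|\bar\Lambda_k^+-\bar\Lambda_k^-|\le32\Gamma_k\eta d_k$. If $\Gamma_kd_k>1/8$, we use the Cauchy–Schwarz bound

$$\Delta_k\le2\int\frac{(\varpi_k^+-\varpi_k^-)^2}{\varpi_k^++\varpi_k^-}\,dr_{v_k}\le64\Gamma_k\eta^2.$$

In every case $\Delta_k\le C\eta^2X_k$, where $X_k=\Gamma_k^3d_k^2$. Moreover, (11) and Pinsker's inequality give $\sum_kEd_k^2\le2B/m$. Since $d_k\le2$, Hölder's inequality yields

$$\sum_kEX_k\le C_\kappa L\Big(\frac B{Lm}\Big)^{2\kappa}.\tag{15}$$

*Step 4: removal of the other rows.* Apply (13) with $\varpi_k=1$. Since $X_k\le4\Gamma_k^3\,1\{v_k\notin W\}$,

$$E\Big[X_k\prod_{l\ne k}\bar\Lambda_l^t\Big]\le E\Big[X_k\prod_{l\ne k}\Lambda_l^t\Big]+\varrho.$$

The variable $X_k$ depends on the line only through $v_k$, so we may average the last product over the $m'$ lines through $v_k$. Given $O$ and $v_k$, these products are independent with mean one, because they involve disjoint cells. Their average has mean squared distance at most $C^L/m'$ from one. The right side is therefore at most $EX_k+\varrho$.

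Insert this and (15) into (14), and use

$$E|\Pi_1-\Pi_0|\le\int_0^1\Big\{E\Pi_t\cdot E\frac{(\Pi_t')^2}{\Pi_t}\Big\}^{1/2}dt.$$

We may assume $\varrho\le1$, since the lemma is otherwise trivial. The function $\min(t,1-t)^{-1/2}$ is integrable, and the result follows. $\square$

### 4.3 The storage bound

**Theorem 2** *Let $3\le d<p$, $K\ge K_0(\tau,s)$ and $0<\kappa<1/2$. For all sufficiently large $n$ and all $B\ge1$,*

$$e_n(B)\ge c_\kappa\Big[n^{-1/2}\{1+(B_n/B)^\kappa\}+B^{-(s+1)}\Big].$$

**Proof** For small constants $c_1,c_2$, set

$$L=\lfloor c_1\log n\rfloor,\qquad a=\sqrt{L/n},\qquad m=\lfloor c_2a^{-1/(s+1)}\rfloor,\qquad h=\delta/m.$$

Then the restriction on $a$ in (8) holds and $Lm\asymp B_n$. If $B<m$ or $B>Lm$, the claim follows from Proposition 1. Assume that $m\le B\le Lm$, and for small $c_3,c_4$ put

$$\eta=c_3L^{-1/2}(Lm/B)^\kappa\le c_3,\qquad\Delta=c_4a\eta\asymp n^{-1/2}(B_n/B)^\kappa.$$

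*The populations.* Draw a line $\ell=(i,j)$ and a sign $\varepsilon$ uniformly, and let $q_l=y_{i+lj}$. Draw the $\zeta_l$ independently with density proportional to $(1-u^2)_+^2$. Generate the table as in Sect. 4.2 with shifts

$$\eta_l^\varepsilon(\ell)=-\varepsilon\Delta\,w^{q_l}(q_l)f(q_l)/a.$$

These are at most $\eta$ in absolute value for small $c_4$. Extend each row with period $m$ and use it in (8).

At $q=q_l+\varepsilon\xi\Delta$, the linear terms in (9) cancel and leave a residual $e_{l,\xi}=O(\Delta^2)$. Subtract $e_{l,\xi}\,\omega$ from the corresponding response density, keeping the logistic parameter unchanged. By (7), the conditional quantile is now exactly $q_l+\varepsilon\xi\Delta$ in stratum $l\ge1$, and $q_0$ in stratum 0. The corrected population satisfies Assumption 1, and its coefficient on $\xi$ is $\varepsilon\Delta$.

The correction changes the density of one observation by a factor $1+O(\Delta^2)$. It changes the sample law by $O(\sqrt n\Delta^2)=o(1)$ in total variation. We may therefore analyze the uncorrected samples.

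*Reduction to Lemma 3.* Condition on the shared randomness, the indicators $R_i$ and the strata of the complete records. Their joint law is the same in all the uncorrected populations. With probability $1-o(1)$, each stratum $l\ge1$ has $N_l\le n/L$ complete records.

Let $O_l$ list the pairs $(y,\xi)$ in stratum $l$, with a blank in place of each pair having $y\in\mathcal I$. Every $\phi_t$ is supported in $\mathcal I$ and has integral zero, so the law of $O_l$ depends only on $\zeta_l$. Given $O$, the law of the encoder's remaining data depends only on $\sigma$. Thus $S$ is generated from $(\sigma,O)$ by a fixed randomized rule.

To check (10), put $T_r=\xi_r\omega(y_r)/f(y_r)$ for the records in stratum $l$; this is zero for a blank. The likelihood of $\zeta_l=u$ is proportional to $\prod_r(1-auT_r)$. Since $a^2N_l\le1$, its logarithmic derivative on $[-1,1]$ is bounded by

$$Z_l=a\Big|\sum_rT_r\Big|+C.$$

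Hence (10) holds with $\Gamma_l=Ce^{4Z_l}$. Given $\zeta_l$, the $T_r$ are independent and bounded, with mean $O(a)$. Hoeffding's inequality bounds every moment of $\Gamma_l$ by a constant that does not depend on $c_1$.

For small $c_1$ we have $C^Lm^{-1/16}\to0$. Lemma 3 then bounds the average total variation between the two signs by $C_\kappa c_3+o(1)$. Given the line and the indicators, the incomplete records are independent of $(\varepsilon,S)$ and do not help. For small $c_3$, every decoder therefore misidentifies $\varepsilon$ with probability greater than $\alpha$. An estimate with error below $\Delta$ would identify it, so $e_n(B)\ge\Delta$. Proposition 1 supplies the other two terms. $\square$

## 5 Communication cost comparison

**Corollary 1** *Under the conditions of Theorem 2, a sequence of budgets $B(n)$ gives $e_n(B(n))=O(n^{-1/2})$ if and only if $\liminf B(n)/B_n>0$. Moreover, $e_n(B)\asymp B^{-(s+1)}$ for $C(\log n)^{d+1}\le B\le B_n/\log n$.*

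**Proof** Combine Theorems 1 and 2. For $B\le B_n/\log n$, the term $B^{-(s+1)}$ dominates both bounds. $\square$

The threshold is $\sqrt{n\log n}$ for bounded densities and $n^{1/4}(\log n)^{3/4}$ for Lipschitz densities.

A second visit to the complete records reduces the cost to $O(\log n)$ bits. The holder of the incomplete records sends $n^{-1}\sum_i(1-R_i)z_i$ to accuracy $1/n$. The holder of the complete records obtains $\hat\gamma$ from (3), and then minimizes $\|\hat E\,x\psi_{\hat\gamma,\beta}\|$ over $\|\beta\|^2\le K$ to within $1/n$. The uniform bound and strong monotonicity in Sect. 3.2 give root-$n$ accuracy. The same protocol works in one pass if the incomplete records come first.

The lower bound applies to any number of sequential sites, provided that at some point exactly the complete records have been read. Consider a summary of the size used by IPW-renewable, with $O(\log n)$ bits per number. In a single pass in this order, its worst-case error is at least of order $(\log n)^{-(s+1)}$, whatever the numbers represent. This does not contradict [3], whose algorithm revisits the blocks. It shows that the revisit cannot in general be removed at that storage cost.

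Receiving a few incomplete records early does not remove the difficulty. By Proposition 1, a polylogarithmic summary needs at least $n^{1/(s+1)}$ of them, up to logarithmic factors, to reach root-$n$ accuracy.

## 6 Conclusion

For bounded, correctly specified QR with logistic missingness and at least two always observed nonconstant covariates, we have found the exact order of storage needed for root-$n$ estimation when incomplete records arrive last. It is polynomial in $n$, while a second pass needs only logarithmic communication.

The result has several limits. It is a minimax statement, and the hard populations depend on $n$. For $B_n/\log n<B<B_n$, the two error bounds can differ by an arbitrarily small power of $\log n$. For $d\le2$ we have proved only the upper bound. Finally, the encoder has unrestricted access to its own block and solves a large saddle-point problem at each step. We do not know whether the threshold can be attained by an efficient record-by-record algorithm.
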